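# Unbiased Estimation of Urn Dissimilarity Beyond the Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

The dissimilarity $\theta(k)$ of two urns is the probability that the color of a ball from the first urn is missing from $k$ draws from the second. Hampton and Lladser showed that, with samples of fixed sizes $n_x$ and $n_y$, it has an unbiased estimator only if $k\le n_y$, and that its limit $\theta(\infty)$ has none. We determine how far these restrictions can be lifted when only the expected sample sizes are limited. One draw from the first urn and at most two on average from the second already suffice to estimate $\theta(\infty)$ without bias, so the real obstacle is variance. Consider the pairs of urns with $\theta(t)-\theta(\infty)\le b(t)$ for all $t>0$, where $0<b\le1$ is nonincreasing and $t\,b(t)$ is nondecreasing. For expected sample sizes $n_x,n_y\ge2$ and every $k\le\infty$, we prove that the minimax variance over all unbiased sequential estimators is, up to universal constants,
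$$\frac1{n_x}+\frac1{n_y}\left(\int_{\min\{k,n_y\}}^{2k}\frac{b(t)}{\sqrt t}\,dt\right)^2.$$
Furthermore, $\theta(\infty)$ has an unbiased estimator with finite variance and finite expected sample sizes at each of these pairs if and only if $\int_1^\infty b(t)t^{-1/2}\,dt<\infty$.

## Introduction

When two microbial communities are compared, a species found in one sample and not in the other may be absent from the second community, or merely rare in it. Hampton and Lladser [1] studied this ambiguity through a two-urn analogue of the discovery probability of Good [2], Robbins [3] and Starr [4]. They found the minimum variance unbiased estimator of the probability that a draw from one urn is missed by $k$ draws from the other. They also proved two impossibility results for fixed sample sizes. Unbiased estimation requires at least $k$ draws from the second urn, and no number of draws suffices for the fraction of the first urn that is truly absent from the second.

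One way to go beyond the sample size is to accept bias. This has been studied in depth for the number of unseen species, in one population [5–7] and in several [8]. Another is to let the sample size be random, as in Haldane's inverse sampling [9]. For example, Christman and Nayak [10] showed that the number of equally likely classes in a population has no unbiased estimator under bounded sampling, but has one under suitable unbounded plans.

A general method of the second kind is due to McLeish [11] and Rhee and Glynn [12], who remove the bias of a convergent sequence of estimators by randomizing a telescoping sum (see also [13]). Their method gives sufficient conditions for finite variance and finite expected cost. The optimality results we know for it and for related multilevel methods, such as those in [12, 14], compare estimators of the same telescoping form. Wolfowitz's inequality [15] applies to general stopping rules, but it involves the derivative of the parameter. It therefore cannot detect the difficulty of telling absent colors from rare ones.

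In this manuscript we prove a lower bound that applies to every unbiased sequential estimator of dissimilarity. On the classes of urns defined below, it matches the variance of an explicit estimator up to a universal constant, for all $k$ and all expected sample sizes of at least two. The matching estimator is an application of [11–13]; the lower bound is our main contribution.

### Probabilistic Formulation and Inference Problem

Urn-$x$ and urn-$y$ contain color $i\in\mathbb N$ in unknown proportions $p_i$ and $q_i$, with supports $I_x$ and $I_y$. Independent draws with replacement from them are denoted $X_1,X_2,\ldots$ and $Y_1,Y_2,\ldots$. For real $t>0$, let
$$\theta(t):=\sum_i p_i(1-q_i)^t,\qquad \theta(\infty):=\sum_{i\notin I_y}p_i. \tag{1}$$
For an integer $k$, $\theta(k)=\mathbb P(X_1\notin\{Y_1,\ldots,Y_k\})$. We call
$$R(t):=\theta(t)-\theta(\infty)=\sum_{i\in I_x\cap I_y}p_i(1-q_i)^t \tag{2}$$
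the *residual* of the pair. We write $\mathbb V$ for variance and $[\![\cdot]\!]$ for indicators. Given samples of sizes $n_x\ge1$ and $n_y\ge k$, the estimator $\hat\theta(k)$ of [1] is the average of $[\![X_i\notin\{Y_j:j\in\sigma\}]\!]$ over $i\le n_x$ and the $k$-element subsets $\sigma$ of $\{1,\ldots,n_y\}$.

A *sequential estimator* proceeds in steps. At each step it draws from urn-$x$, draws from urn-$y$, or stops and reports a real number $T$. Its decisions and its report are measurable functions of the colors seen so far and of an independent uniform random variable. Its total numbers of draws are $N_x$ and $N_y$. It is *unbiased* for $\theta(k)$ over a class of pairs if, at each pair in the class, it stops almost surely, $\mathbb E|T|<\infty$ and $\mathbb E(T)=\theta(k)$.

The following example is based on Kac's formula for mean return times [16]. Draw $X_1$ and $Y_1$, and stop if their colors differ. Otherwise, keep drawing from urn-$y$ until that color returns, and let $\tau\ge1$ be the number of additional draws. For $k\in\mathbb N\cup\{\infty\}$, report
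$$T_k:=1-[\![X_1=Y_1]\!]\,\min\{\tau,k\}. \tag{3}$$

**Theorem 1.** *(Two expected draws suffice.) For every pair of urns and every $k\le\infty$, $T_k$ is unbiased for $\theta(k)$, with $N_x=1$ and $\mathbb E(N_y)=2-\theta(\infty)$. Moreover,*
$$\mathbb V(T_\infty)\cdot\mathbb E(N_y)\le 4H,\qquad\text{where } H:=\sum_{i\in I_x\cap I_y}\frac{p_i}{q_i}\in[0,\infty]. \tag{4}$$

Thus neither impossibility result of [1] extends to sequential sampling. The question becomes how small the variance can be for a given expected number of draws.

The answer depends on how fast the residual decays. We call $b:(0,\infty)\to(0,1]$ an *envelope* if $b(t)$ is nonincreasing and $t\,b(t)$ is nondecreasing. Let $\mathcal C_b$ be the class of pairs with $R(t)\le b(t)$ for all $t>0$. The envelope $b\equiv1$ gives all pairs of urns. Define
$$V_b(k;n_x,n_y):=\inf_T\ \sup_{\mathcal C_b}\ \mathbb V(T),$$
where the infimum is over the sequential estimators that are unbiased for $\theta(k)$ and satisfy $\mathbb E(N_x)\le n_x$ and $\mathbb E(N_y)\le n_y$ throughout $\mathcal C_b$.

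## Results

Our first result shows that the constant in (4) cannot be reduced by any unbiased estimator with finite expected sample sizes.

**Theorem 2.** *(The constant 4 is optimal.) Consider the pairs with $p_1=1$, $q_1=u$ and $q_2=1-u$, for $0\le u\le1$, so that $H=1/u$ when $u>0$. If a sequential estimator is unbiased for $\theta(\infty)$ and has $\mathbb E(N_y)<\infty$ at each of these pairs, then*
$$\limsup_{u\to0^+}\ \frac{\mathbb V(T)\cdot\mathbb E(N_y)}{H}\ge4.$$

The estimator $T_\infty$ has infinite variance when $H=\infty$. To handle more slowly decaying residuals, we add to the estimator of [1] a single-term correction of the kind in [12]; compare [13, Example 11].

Fix an envelope $b$, integers $n_x,n_y\ge2$, and $n_y<k\le\infty$. Let $m:=\lfloor n_x/2\rfloor$ and $\ell:=\lfloor n_y/2\rfloor$. Let $\mathcal L$ be the set of those numbers $\ell,2\ell,4\ell,\ldots$ that are smaller than $k$. Assuming that $A:=\sum_{t\in\mathcal L}b(t)\sqrt t$ is finite, define for $t\in\mathcal L$
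$$t^+:=\min\{2t,k\},\qquad \pi_t:=\frac{\ell\,b(t)}{2A\sqrt t},\qquad m_t:=\left\lceil\frac{mA}{4\sqrt\ell\,b(t)}\right\rceil. \tag{5}$$
Since $t\ge\ell$, we have $\sum_t\pi_t\le1/2$.

First compute $\hat\theta(\ell)$ from $m$ draws from urn-$x$ and $\ell$ draws from urn-$y$. Independently, select a level $L=t$ with probability $\pi_t$, and no level with the remaining probability. If $L=t$, make $m_t$ fresh draws from urn-$x$ and $t^+$ fresh draws from urn-$y$. Let $\Delta_t$ be the fraction of these $x$-draws whose color appears among the fresh $y$-draws, but not among the first $t$ of them. Report
$$\tilde\theta(k):=\hat\theta(\ell)-\sum_{t\in\mathcal L}[\![L=t]\!]\,\frac{\Delta_t}{\pi_t}. \tag{6}$$

Our main result says that, in worst-case variance, no unbiased sequential estimator improves on $\hat\theta(k)$ or $\tilde\theta(k)$ by more than a constant factor.

**Theorem 3.** *(Minimax variance.) There is a universal constant $C$ such that, for every envelope $b$, all integers $n_x,n_y\ge2$ and every $k\in\mathbb N\cup\{\infty\}$,*
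$$\frac1C\left(\frac1{n_x}+\frac{\Lambda^2}{n_y}\right)\le V_b(k;n_x,n_y)\le C\left(\frac1{n_x}+\frac{\Lambda^2}{n_y}\right),\qquad \Lambda:=\int_{\min\{k,n_y\}}^{2k}\frac{b(t)}{\sqrt t}\,dt. \tag{7}$$
*When $\Lambda<\infty$, the upper bound is achieved by $\hat\theta(k)$ if $k\le n_y$, and by $\tilde\theta(k)$ if $k>n_y$. Both estimators are unbiased, and satisfy the constraints on the expected sample sizes, at every pair of urns.*

If $\Lambda=\infty$, Theorem 3 rules out estimators whose variance and expected sample sizes are bounded over $\mathcal C_b$. Our last result shows that they cannot even be finite at every pair.

**Theorem 4.** *(Criterion for finite variance.) Let $b$ be an envelope. There is a sequential estimator that is unbiased for $\theta(\infty)$, with $\mathbb V(T)<\infty$ and $\mathbb E(N_x+N_y)<\infty$ at each pair in $\mathcal C_b$, if and only if*
$$\int_1^\infty\frac{b(t)}{\sqrt t}\,dt<\infty. \tag{8}$$
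*The condition remains necessary if $\mathbb E(N_x)$ is allowed to be infinite.*

## Discussion

For the class of all pairs of urns, Theorem 3 gives a minimax variance of order $1/n_x+k/n_y$ for every $k$. Nothing abrupt happens at $k=n_y$, where unbiased estimators of fixed sample size cease to exist. For $k\le n_y$, the theorem complements the optimality result of [1]: on each class $\mathcal C_b$, the estimator $\hat\theta(k)$ is minimax up to a constant even against unbiased competitors that sample adaptively. For $k>n_y$, it is enough to randomize the sample sizes in advance.

Table 1 evaluates (7) for power envelopes. It also lists a bound on the error of $\hat\theta(n_y)$ when used as a biased estimator of $\theta(k)$, which follows from Lemma 6 and the fact that the bias is at most $b(n_y)$. The critical envelope is $\min\{1,t^{-1/2}\}$. With $n_x=n_y=n$, the biased estimator then has mean squared error $O(1/n)$ for all $k\ge n$, including $k=\infty$. Every unbiased estimator loses a factor of order $\ln^2(2k/n)$ in the worst case. If $b(t)=t^{-1/2}(\ln t)^{-\gamma}$ for large $t$, condition (8) holds exactly when $\gamma>1$.

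These results refine the advice in [1] against estimating $\theta(\infty)$ directly. When the urns share finitely many colors, as assumed for the central limit theorem of [1], $H$ is finite. Averages of independent copies of $T_\infty$ are then unbiased and obey the classical central limit theorem. Without assumptions on the urns, Theorem 4 with $b\equiv1$ shows that every unbiased estimator with finite expected sample sizes has infinite variance at some pair.

There are three limitations. The estimator $\tilde\theta(k)$ needs $b$ to attain the optimal variance, although a wrong envelope introduces no bias. The constant $C$ is large, and we have not tried to optimize it. Finally, the estimates can be negative. For $\theta(\infty)$ this is unavoidable, as we note after the proof of Theorem 2; see [17] for related obstructions.

## Materials and Methods

We begin with an outline. Theorem 1 is a direct calculation. Theorem 2 follows from the Cauchy–Schwarz inequality, with a test function that combines the score and the event that the rare color is seen. The upper bound in Theorem 3 rests on a second moment bound for the shared mass that has not yet been observed.

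For the lower bound we place one color at each of a geometric sequence of rarities, and let each color be present or absent independently. We then correlate the estimator with a sum of orthogonal posterior means, one for each color. This is in the spirit of the bounds of Barankin [18] and Assouad [19].

The difficulty is that a stopping rule can react to an early sighting of a rare color. We overcome it by allowing each color, with small prior probability, to be much more common. An early sighting is then weak evidence that the color is present at its rarest level. This gives a bound that holds for *every* history (Lemma 9), so the stopping rule never has to be analyzed. Theorem 4 follows from the same bound and Baire's theorem.

We write $\lesssim$ and $\asymp$ for inequality and equality up to universal constant factors. If $b$ is an envelope, $\lambda>1$ and $t/\lambda\le t'\le\lambda t$, then $b(t)/\lambda\le b(t')\le\lambda b(t)$. Hence, for each fixed numerical value of $\lambda$,
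$$b(t')\sqrt{t'}\ \asymp\ b(t)\sqrt t\ \asymp\ \int_t^{\lambda t}\frac{b(z)}{\sqrt z}\,dz. \tag{9}$$

**Proof of Theorem 1.** The event $X_1=Y_1=i$ has probability $p_iq_i$. Given this event, $\tau$ is geometric with parameter $q_i$. So $\min\{\tau,k\}$ has mean $(1-(1-q_i)^k)/q_i$, read as $1/q_i$ when $k=\infty$, and $\tau^2$ has mean $(2-q_i)/q_i^2$. Summing over $i\in I_x\cap I_y$ gives
$$\mathbb E(1-T_k)=1-\theta(k),\qquad \mathbb E(1-T_\infty)^2=\sum_{i\in I_x\cap I_y}\frac{p_i(2-q_i)}{q_i}\in[H,2H].$$
Since $N_y=2-T_\infty$, we have $\mathbb E(N_y)=2-\theta(\infty)\le2$, and (4) follows. $\square$

Let $\omega$ denote the *history* of a sequential estimator when it stops, consisting of the auxiliary variable and all the draws. The decisions depend on the urns only through the draws. Therefore, if urn-$x$ is held fixed, the law of $\omega$ is
$$\Big(\prod_{j=1}^{N_y}q_{Y_j}\Big)\,\mu(d\omega), \tag{10}$$
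where $\mu$ is a $\sigma$-finite measure that does not depend on urn-$y$. The same holds with the urns exchanged.

The next lemma is Wolfowitz's inequality [15]. We prove it in an almost-everywhere form that needs no differentiability assumption.

**Lemma 5.** *Hold one urn fixed, and let the other have two colors in proportions $u$ and $1-u$, with $u$ in an open interval within $(0,1)$. Let $N$ be the number of draws from the latter urn, $K$ the number of these that have the first color, and $W:=K-uN$. Suppose that the estimator stops almost surely, that $\mathbb E_u(N)$ and $\mathbb E_u(T^2)$ are finite, and that their product is locally bounded. Then $\mathbb E_u(W)=0$ and $\mathbb E_u(W^2)=u(1-u)\mathbb E_u(N)$. Furthermore, $g(u):=\mathbb E_u(T)$ satisfies, for almost every $u$,*
$$\mathbb E_u(TW)=u(1-u)g'(u),\qquad \mathbb V_u(T)\,\mathbb E_u(N)\ge u(1-u)\,g'(u)^2. \tag{11}$$

*Proof.* The variable $W$ is the final value of a martingale whose increment has conditional variance $u(1-u)$ at each draw from the two-color urn, and is zero at other steps. As $\mathbb E_u(N)<\infty$, the martingale is bounded in $\mathcal L^2$, which gives both moments of $W$.

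By (10), the density of $\omega$ is $f_u=u^K(1-u)^{N-K}$, and $\partial_uf_u=f_uW/(u(1-u))$. By the Cauchy–Schwarz inequality, $\int|T\,\partial_uf_u|\,d\mu$ is locally bounded. Fubini's theorem then shows that $g$ is an indefinite integral of $\mathbb E_u(TW)/(u(1-u))$. This proves the identity in (11). The inequality follows because $\mathbb E_u(TW)$ is the covariance of $T$ and $W$. $\square$

**Proof of Theorem 2.** We use the notation of Lemma 5, with $N=N_y$. Here $\mathbb E_0(T)=1$, while $\mathbb E_u(T)=0$ for $u>0$. By (10), for every statistic $f$ that is integrable at $u=0$,
$$\mathbb E_u\big(f\,[\![K=0]\!]\big)=\mathbb E_0\big(f\,(1-u)^N\big). \tag{12}$$
The probability that $N\ge1$ does not depend on $u$. It is positive, since otherwise the law of $T$ would not depend on $u$. Thus $\mathbb E_u(N)$ is bounded away from zero.

Suppose that $u\,\mathbb V_u(T)\,\mathbb E_u(N)\le\gamma<4$ for all small $u>0$. Then Lemma 5 applies, and $\mathbb E_u(TW)=0$ for almost every small $u$. Let $u\to0$ along such values, and put $F:=(1-W/2)[\![K\ge1]\!]$. Since $\mathbb E_u(T(1-W/2))=0$, equation (12) and dominated convergence give
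$$\mathbb E_u(TF)=-\mathbb E_0\big(T(1+uN/2)(1-u)^N\big)\longrightarrow-1.$$
Similarly,
$$\mathbb E_u(F^2)=\frac{u(1-u)}4\,\mathbb E_u(N)+\mathbb E_0\big(1-(1+uN/2)^2(1-u)^N\big).$$
The last integrand lies between $0$ and $uN$, and it is $O(u^2)$ for each fixed $N$. Because $\mathbb E_0(N)<\infty$, its expectation is $o(u)$. Consequently,
$$1-o(1)\le\mathbb E_u(T^2)\,\mathbb E_u(F^2)\le\big(\tfrac14+o(1)\big)\,u\,\mathbb V_u(T)\,\mathbb E_u(N)\le\frac\gamma4+o(1),$$
which is a contradiction. $\square$

Equation (12) also shows that no unbiased estimator of $\theta(\infty)$ is nonnegative at all of these pairs. Otherwise we would have $0=\mathbb E_u(T)\ge\mathbb E_0(T(1-u)^N)\to1$.

Lemmas 6 and 7 provide the upper bound in Theorem 3. For an integer $t\ge1$, let
$$G(t):=\sum_{i\in I_x\cap I_y}p_i\,[\![i\notin\{Y_1,\ldots,Y_t\}]\!].$$

**Lemma 6.** *For each pair in $\mathcal C_b$, $\mathbb E(G(t))\le b(t)$ and $\mathbb E(G(t)^2)\le4b(t)^2$. If $\hat\theta(k)$ is computed from $m\ge1$ draws from urn-$x$ and $\ell\ge k$ draws from urn-$y$, then*
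$$\mathbb V(\hat\theta(k))\le\frac1{4m}+\frac{8k\,b(k)^2}{\ell}.$$

*Proof.* We have $\mathbb E(G(t))=R(t)$. By Minkowski's inequality,
$$\sqrt{\mathbb E(G(t)^2)}\le\sum_{i\in I_x\cap I_y}p_i(1-q_i)^{t/2}=R(t/2)\le2b(t).$$
Given the $y$-draws, $\hat\theta(k)$ is a mean of $m$ independent variables with values in $[0,1]$, so its conditional variance is at most $1/(4m)$. Its conditional mean is $\theta(\infty)$ plus the U-statistic with kernel $G(k)$. As in [20], this U-statistic is the average, over all permutations of the $y$-draws, of a mean of $\lfloor\ell/k\rfloor\ge\ell/(2k)$ independent copies of $G(k)$. Its variance is therefore at most $8k\,b(k)^2/\ell$. $\square$

**Lemma 7.** *At every pair of urns, $\tilde\theta(k)$ is unbiased for $\theta(k)$, with $\mathbb E(N_x)\le n_x$ and $\mathbb E(N_y)\le n_y$. At every pair in $\mathcal C_b$,*
$$\mathbb V(\tilde\theta(k))\le\frac5m+\frac{20A^2}{\ell}.$$

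*Proof.* We may regard the $\Delta_t$ as defined in advance, independently of $L$. They are nonnegative and $\mathbb E(\Delta_t)=\theta(t)-\theta(t^+)$. So the sum in (6) has expectation $\theta(\ell)-\theta(k)$, and $\tilde\theta(k)$ is unbiased. By (5),
$$\sum_t\pi_t\,t^+\le\ell,\qquad \sum_t\pi_t\,m_t\le\frac12+\frac m8\sum_t\sqrt{\ell/t}\le\frac12+\frac m2\le m.$$
Hence $\mathbb E(N_y)\le2\ell\le n_y$ and $\mathbb E(N_x)\le2m\le n_x$.

Given the fresh $y$-draws, $\Delta_t$ is a binomial proportion whose success probability is at most $G(t)$. By Lemma 6,
$$\mathbb E(\Delta_t^2)\le4b(t)^2+\frac{b(t)}{m_t}\le4b(t)^2\Big(1+\frac{\sqrt\ell}{mA}\Big).$$
Since $\sum_tb(t)^2/\pi_t=2A^2/\ell$, the second moment of the sum in (6) is
$$\sum_t\frac{\mathbb E(\Delta_t^2)}{\pi_t}\le\frac{8A^2}\ell+\frac{8A}{m\sqrt\ell}\le\frac{12A^2}\ell+\frac4{m^2}.$$
That sum is independent of $\hat\theta(\ell)$, whose variance is at most $1/(4m)+8b(\ell)^2\le1/(4m)+8A^2/\ell$. Adding the two bounds proves the lemma. $\square$

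We now construct the urns for the lower bound. Fix an integer $n\ge1$ and let $t_s:=16^sn$ for $s\ge0$. Define
$$\Xi_s:=\{0\}\cup\{1/t_r:\lceil s/4\rceil\le r\le s\}\quad(s\ge1),\qquad \Xi:=\prod_{s\ge1}\Xi_s.$$
Fix also weights $a_1,a_2,\ldots\ge0$ with $w:=\sum_sa_s\le1$, and relabel the colors as $c_x,c_y,c_1,c_2,\ldots$.

Urn-$x$ gives proportion $a_s$ to $c_s$ and $1-w$ to $c_x$. For $\xi\in\Xi$, urn-$y$ gives proportion
$$q_s:=\xi_s\prod_{r<s}(1-\xi_r)$$
to $c_s$, and the remaining proportion $\prod_r(1-\xi_r)$ to $c_y$. Because $\sum_s\xi_s\le4\sum_{r\ge1}1/t_r<1/2$,
$$q_s\ge\frac1{2t_s}\quad\text{whenever }\xi_s\ne0. \tag{13}$$

This stick-breaking form [21] makes the likelihood factorize. Let $K_s$ be the number of $y$-draws of color $c_s$, and let $M_s:=N_y-\sum_{r<s}K_r$. The density in (10) is then
$$\prod_{s\ge1}\xi_s^{K_s}(1-\xi_s)^{M_s-K_s},\qquad 0\le K_s\le M_s\le N_y, \tag{14}$$
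with $0^0:=1$.

**Lemma 8.** *If $\sum_{r\ge s}a_r\le b(t_s)/2$ for all $s\ge1$, then the pair associated with each $\xi\in\Xi$ belongs to $\mathcal C_b$.*

*Proof.* Fix $t>0$. The colors with $t_s\ge t$ contribute at most $b(t)/2$ to $R(t)$. If $t_s<t$, put $z_s:=t/t_s>1$. Then $a_s\le b(t_s)/2\le z_s\,b(t)/2$, so by (13) the color $c_s$ contributes at most $z_se^{-z_s/2}\,b(t)/2$. Consecutive values of $z_s$ differ by a factor of 16, and so
$$\sum_{s:\,t_s<t}z_se^{-z_s/2}\le\frac2e+\sum_{j\ge1}16^je^{-16^j/2}<1.$$
Hence $R(t)\le b(t)$. $\square$

Let $\nu_s$ be the distribution on $\Xi_s$ that gives mass $2^{-j-2}$ to $1/t_{s-j}$, for $0\le j\le s-\lceil s/4\rceil$, and the remaining mass to $0$. Thus $\nu_s(0)\ge1/2$. Define
$$\chi_s:=\frac{[\![\xi_s=0]\!]}{\nu_s(0)}-4\,[\![\xi_s=1/t_s]\!].$$
Then $|\chi_s|\le4$ and, for every function $f$ on $\Xi_s$,
$$\int f\chi_s\,d\nu_s=f(0)-f(1/t_s). \tag{15}$$

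The next lemma is the key step. It is deterministic.

**Lemma 9.** *Let $0\le K_s\le M_s\le N$ be integers, for $s\ge1$. Put*
$$f_s(z):=z^{K_s}(1-z)^{M_s-K_s},\qquad D_s:=\frac{f_s(0)-f_s(1/t_s)}{\int f_s\,d\nu_s}.$$
*Then $\sum_{s\ge1}t_sD_s^2\le10^4(N+n)$.*

*Proof.* By (15), $D_s$ is a weighted average of the values of $\chi_s$, so $|D_s|\le4$. We claim that
$$|D_s|\le16\cdot8^{-(s-r)}\quad\text{if }\lceil s/4\rceil\le r\le s\text{ and }N\le t_r. \tag{16}$$
Write $j:=s-r$.

If $K_s=0$, the numerator of $D_s$ lies between $0$ and $M_s/t_s\le16^{-j}$. The denominator is at least $\nu_s(0)\ge1/2$, and (16) follows.

If $K_s\ge1$, the numerator is at most $t_s^{-K_s}$ in absolute value. Keeping only the atom at $1/t_r$ shows that the denominator is at least
$$2^{-j-2}\,t_r^{-K_s}(1-1/t_r)^{t_r}\ge2^{-j-4}\,t_r^{-K_s}.$$
Thus $|D_s|\le2^{j+4}16^{-jK_s}\le16\cdot8^{-j}$, which proves the claim.

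Let $\rho\ge0$ be the least index with $N\le t_\rho$, so that $t_\rho\le n+16N$. The indices $s\le\rho$ contribute at most $16\sum_{s\le\rho}t_s\le18t_\rho$ to the sum. For $s>\rho$, apply (16) with $r=\max\{\rho,\lceil s/4\rceil\}$ to obtain
$$t_sD_s^2\le256\,t_r\,4^{r-s}\le256\big(t_\rho\,4^{\rho-s}+n\,4^{3\lceil s/4\rceil-s}\big).$$
We have $\sum_{s>\rho}4^{\rho-s}=1/3$ and $\sum_{s\ge1}4^{3\lceil s/4\rceil-s}=85/3$. The whole sum is therefore at most $104\,t_\rho+7254\,n\le10^4(N+n)$. $\square$

**Lemma 10.** *Let $k\le\infty$, and let $J$ be a finite set of positive integers with $t_s\le k$ for all $s\in J$. Fix $\xi_s\in\Xi_s$ for each $s\notin J$. Suppose that a sequential estimator is unbiased for $\theta(k)$, with $\mathbb V(T)\le v$ and $\mathbb E(N_y)\le n'$, for every choice of $(\xi_s)_{s\in J}$. Then*
$$\sum_{s\in J}a_s\sqrt{t_s}\le302\,\sqrt{n+n'}\,\big(\sqrt v+w\big).$$

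*Proof.* Let the $\xi_s$, $s\in J$, be independent with laws $\nu_s$. In this proof, expectations are taken over both $\xi$ and the history $\omega$.

By (14), these coordinates remain independent given $\omega$. By (15), $\mathbb E(\chi_s\mid\omega)$ is the quantity $D_s$ of Lemma 9. Therefore $\mathbb E(D_s)=0$ and, for distinct $r,s\in J$,
$$\mathbb E(D_rD_s)=\mathbb E\big(\mathbb E(\chi_r\chi_s\mid\omega)\big)=\mathbb E(\chi_r)\,\mathbb E(\chi_s)=0.$$
Put $Z:=\sum_{s\in J}\sqrt{t_s}\,D_s$. Then $\mathbb E(Z)=0$, and Lemma 9 with $N=N_y$ gives $\mathbb E(Z^2)\le10^4(n+n')$. Since $\theta(k)$ always lies in $[1-w,1]$, the overall variance of $T$ is at most $v+w^2$. Hence
$$\mathbb E(TZ)\le100\,\sqrt{n+n'}\,\big(\sqrt v+w\big). \tag{17}$$

On the other hand, $T$ is a function of $\omega$ and is unbiased, so
$$\mathbb E(TD_s)=\mathbb E(T\chi_s)=\mathbb E(\theta(k)\chi_s).$$
By (15), this is the average decrease in $\theta(k)$ when $\xi_s$ changes from $0$ to $u:=1/t_s$, with the other coordinates held fixed. We bound this decrease color by color.

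The term of $c_s$ decreases by at least $(1-e^{-1/2})a_s\ge a_s/3$, by (13) and because $t_s\le k$. The terms of $c_x$ and of $c_r$ with $r<s$ do not change. For $r>s$, the proportion $q_r$ is multiplied by $1-u$. This has no effect if $k=\infty$ or $q_r=0$. Otherwise, since $kz(1-z)^{k-1}\le1$ on $[0,1]$, the term of $c_r$ increases by
$$a_r\int_{(1-u)q_r}^{q_r}k(1-z)^{k-1}\,dz\le-a_r\ln(1-u)\le2ua_r.$$
Thus $\mathbb E(TD_s)\ge a_s/3-2w/t_s$. As $\sum_{s\ge1}t_s^{-1/2}\le1/3$, we obtain
$$\mathbb E(TZ)\ge\frac13\sum_{s\in J}a_s\sqrt{t_s}-\frac{2w}3.$$
Comparing this with (17) proves the lemma. $\square$

**Proof of Theorem 3.** We begin with the upper bound, assuming $\Lambda<\infty$. If $k\le n_y$, then $\Lambda\asymp b(k)\sqrt k$ by (9), and Lemma 6 gives the result. If $k>n_y$, then $m\ge n_x/3$ and $\ell\ge n_y/3$, and (9) gives
$$A\lesssim\int_\ell^{2k}\frac{b(t)}{\sqrt t}\,dt\lesssim\Lambda.$$
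The result then follows from Lemma 7.

For the lower bound, consider any estimator allowed in the definition of $V_b$ whose variance is at most $v<\infty$ on $\mathcal C_b$. It suffices to show that $n_xv\gtrsim1$ and $n_yv\gtrsim\Lambda^2$.

The pairs with $p_1=u$, $p_2=1-u$ and $q_2=1$ have zero residual and $\theta(k)=u$. By Lemma 5, $n_xv\ge u(1-u)$ for almost every $u$. Hence $n_xv\ge1/4$.

For the second inequality, put $n:=n_y$ and suppose first that $k<16^5n$. Then $\Lambda\lesssim b(k)\sqrt k$ by (9). Consider the pairs
$$p_1=\frac{b(k)}2,\quad p_3=1-p_1,\qquad q_1=u,\quad q_2=1-u,\qquad \frac1{4k}<u<\frac1{2k}.$$
They belong to $\mathcal C_b$ because
$$R(t)\le\tfrac12\,b(k)\,e^{-t/(4k)}\le\tfrac12\max\{1,t/k\}\,e^{-t/(4k)}\,b(t)\le b(t).$$
Here $g(u)=1-p_1+p_1(1-u)^k$, so $|g'(u)|\ge k\,b(k)/4$. Also $u(1-u)\ge1/(8k)$. Lemma 5 gives $nv\ge k\,b(k)^2/128\gtrsim\Lambda^2$.

Suppose now that $16^5n\le k\le\infty$. Let $S\ge5$ be an integer with $t_S\le k$, and let $J:=\{5,\ldots,S\}$. Set $a_s:=0$ and $\xi_s:=0$ for $s\notin J$, and define
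$$a_s:=\frac{b(t_s)-b(t_{s+1})}2\quad(5\le s<S),\qquad a_S:=\frac{b(t_S)}2.$$
Then $\sum_{r\ge s}a_r=b(t_s)/2$ for $s\in J$, and the hypothesis of Lemma 8 holds for all $s\ge1$.

Let $B:=\sum_{s\in J}a_s\sqrt{t_s}$. Since $B\ge w\sqrt{t_5}=1024\,w\sqrt n$, Lemma 10 with $n'=n$ yields
$$B\le428\sqrt n\,(\sqrt v+w)\le428\sqrt{nv}+B/2.$$
Consequently $B\le856\sqrt{nv}$. Moreover,
$$\sum_{s\in J}b(t_s)\sqrt{t_s}=2\sum_{r\in J}a_r\sum_{s\in J,\ s\le r}\sqrt{t_s}\le\frac83\,B. \tag{18}$$
By (9), it follows that
$$\int_n^{32t_S}\frac{b(t)}{\sqrt t}\,dt\lesssim\sqrt{nv}.$$
If $k$ is finite, take the largest possible $S$, so that $2k<32t_S$. If $k=\infty$, let $S\to\infty$. In both cases $\Lambda\lesssim\sqrt{nv}$. $\square$

**Proof of Theorem 4.** If (8) holds, Theorem 3 provides the estimator.

Suppose that (8) fails, and that some estimator is unbiased for $\theta(\infty)$, with $\mathbb V(T)$ and $\mathbb E(N_y)$ finite, at each pair in $\mathcal C_b$. We may assume that $b(t)\to0$ as $t\to\infty$. Indeed, if the limit is $\delta>0$, we replace $b$ by the smaller envelope $\delta\min\{1,t^{-1/2}\}$, for which (8) also fails.

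Take $n:=1$ and $a_s:=(b(t_s)-b(t_{s+1}))/2$ for all $s\ge1$. Then $\sum_{r\ge s}a_r=b(t_s)/2$, so by Lemma 8 every $\xi\in\Xi$ gives a pair in $\mathcal C_b$. The interchange of sums in (18), together with (9), gives
$$\sum_{s\ge1}a_s\sqrt{t_s}\ge\frac38\sum_{s\ge1}b(t_s)\sqrt{t_s}=\infty. \tag{19}$$

In the product topology, $\Xi$ is compact and metrizable. Each proportion in urn-$y$ is a continuous function of $\xi$, because $\sum_s\xi_s$ converges uniformly. Hence the density (10) is continuous in $\xi$ for each history. By Fatou's lemma, the sets
$$E_j:=\{\xi\in\Xi:\ \mathbb E_\xi(T^2)\le j\ \text{ and }\ \mathbb E_\xi(N_y)\le j\},\qquad j\in\mathbb N,$$
are closed. By assumption they cover $\Xi$, so by Baire's theorem one of them has nonempty interior.

Thus there are $j$ and $s_0$, and values of $\xi_1,\ldots,\xi_{s_0}$, such that every choice of the remaining coordinates gives a point of $E_j$. Apply Lemma 10 with $k=\infty$, $J=\{s_0+1,\ldots,S\}$, $v=n'=j$, and $\xi_s=0$ for $s>S$. This gives
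$$\sum_{s=s_0+1}^Sa_s\sqrt{t_s}\le302\sqrt{1+j}\,\big(\sqrt j+1\big)$$
for every $S>s_0$, contradicting (19). $\square$

## Tables

**Table 1. Power envelopes.** Orders of magnitude over $\mathcal C_b$ for $b(t)=\min\{1,t^{-\beta}\}$, with $n_x=n_y=n\ge2$ and $k\ge n$. The constants may depend on $\beta$.

| Exponent | Minimax unbiased variance, $k<\infty$ | Minimax unbiased variance, $k=\infty$ | Mean squared error of $\hat\theta(n)$ for $\theta(k)$ |
|---|---|---|---|
| $0\le\beta<1/2$ | $k^{1-2\beta}/n$ | $\infty$ | $O(n^{-2\beta})$ |
| $\beta=1/2$ | $\ln^2(2k/n)/n$ | $\infty$ | $O(1/n)$ |
| $1/2<\beta\le1$ | $1/n$ | $1/n$ | $O(1/n)$ |
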